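# Balanced Vehicle Routing: Probabilistic Analysis and the Price of Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Balanced Vehicle Routing Problem, each of $m$ routes must serve a number of customers between a lower and an upper limit. This paper asks what these limits cost when $n$ customers are independent and uniform in the unit square, the depot is a fixed interior point, and distances are Euclidean. For all feasible limits, and with high probability, we determine the excess of the optimum over the shortest travelling salesman tour up to a factor $O(\log^{3/2}n)$ and an additive term $O(m^{3/5}\log n)$. For equal loads and $n^{0.36}\le m\le\sqrt n$, the additive term is negligible and the excess is $m^2/\sqrt n$ up to that factor, whereas the classical upper bound is of order $m$. In the same range, and up to the same factor, the least possible length of the longest route exceeds one $m$-th of the tour by $m/\sqrt n$, whether or not equal loads are imposed.

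Keywords: routing, price of balance, min-max routing, probabilistic analysis, planar duality.

## 1. Introduction

In the unit-demand Capacitated Vehicle Routing Problem (CVRP), vehicles based at one depot must visit a set of customers at least total distance, and no vehicle may serve more than $\overline Q$ of them. Optimal solutions often share the work unevenly. The *Balanced Vehicle Routing Problem* (BVRP) therefore fixes the number $m$ of routes and also requires each route to serve at least $\underline Q$ customers.

Gouveia et al. [8] derived valid inequalities from the lower limit. Bektaş et al. [2] studied the BVRP polytope, lifted the capacity inequalities to account for both limits, and solved instances with up to 150 customers. On their 100-customer instances, tightening the limits for a fixed fleet raises the optimum by less than 2%. Another line of work balances the lengths of the routes, for example by minimizing the longest one; see the survey [13]. A basic question for both approaches is how much balance costs.

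We study this question for $n$ independent uniform customers in the unit square and a fixed interior depot. The shortest tour then has length $T$ of order $\sqrt n$ [1]. Cutting it into pieces and joining them to the depot gives $m$ routes of equal load and total length $T+O(m)$ [9], or $m$ routes of length at most $T/m+O(1)$ each [6]. The term linear in $m$ pays for travel to and from the depot, and it also appears in Daganzo's estimate [5]. Rhee [16] obtained precise asymptotics for fixed capacity. For growing capacity, the lower bounds were improved in [3, 12, 14]. The closest earlier upper bound is that of Mathieu and Zhou [12]. For capacity $\sqrt n$ and a distant depot, they save a small constant fraction of the cost of tour partitioning by serving customers on the way out and back. To our knowledge, the order of the excess over $T$ was not known for long routes.

The main contribution of this paper is a formula for that excess in terms of $n$, $m$, $\underline Q$ and $\overline Q$. It is accurate up to a factor $O(\log^{3/2}n)$ and an additive term $O(m^{3/5}\log n)$. For $n^{0.36}\le m\le\sqrt n$ it shows that equal loads cost $m^2/\sqrt n$, up to the logarithmic factor. The relative price of balance is then the number of routes divided by the number of customers per route. In this range we also determine, up to the same factor, the second-order term of the min-max problem, and we show that a single solution attains both upper bounds.

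The main tool is a deterministic statement. A tour through a dense set of points in a square can be rewired into $K$ paths across the square, at a cost quadratic in $K$ plus a boundary term, in at least one of the two directions. The statement resembles the self-duality of planar percolation, and we derive it from network flow duality.

Section 2 defines the problem and the random model. Section 3 states the main results, proves the lower bounds and develops the rewiring. Section 4 builds the routes and compares the formula with published optima. Section 5 concludes, and two longer proofs are given in the appendices.

## 2. Problem description

Let $\Omega=[0,1]^2$ and let the depot $o$ be a fixed interior point of $\Omega$. The set $X$ of customers consists of $n$ independent uniform points of $\Omega$. A route starts and ends at $o$, and its *load* is the number of customers it serves. A triple $(m,\underline Q,\overline Q)$ of positive integers is *feasible* if

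(c.1) $\underline Q\le\overline Q\le n$,

(c.2) $m\underline Q\le n\le m\overline Q$.

We write $B(m,\underline Q,\overline Q)$ for the least total Euclidean length of $m$ routes that serve every customer once and have loads in $[\underline Q,\overline Q]$. Loads are called *equal* if each is $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Equal loads respect all feasible limits. Let $M(m)$ be the least possible length of the longest route when at most $m$ routes with arbitrary loads serve all customers. Let $M^=(m)$ be the same quantity for $m$ routes with equal loads.

For a finite set $Y$, let $T(Y)$ be the length of a shortest tour through $Y$, with $T(\emptyset)=0$. Put $T=T(X\cup\{o\})$ and $\mu=\mathbb E\,T$. By the triangle inequality, $B(m,\underline Q,\overline Q)\ge T$. We write $\ell(\cdot)$ for the length of a curve, and $|A|$ for the area of a region or the length of an interval.

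Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $o$ and may change from line to line. In the proofs, *with high probability* (w.h.p.) means with probability $1-O(n^{-10})$. We use $O(n^4)$ such events over all feasible triples, so they hold together with probability at least $1-n^{-2}$.

## 3. Probabilistic Analysis

We first state the main results. For a feasible triple, define

$$\Delta=\frac{m}{\sqrt n}\min\Big\{m,\sqrt{m\underline Q}\Big\}+\frac{n/\overline Q}{\sqrt n}\min\Big\{n/\overline Q,\sqrt n\Big\}.\tag{3.1}$$

**Theorem 3.1.** *In the model of Section 2, with probability at least $1-n^{-2}$, every feasible triple satisfies*

$$c\,\Delta-\frac{C\log^{3/2}n}{\sqrt n}\ \le\ B(m,\underline Q,\overline Q)-T\ \le\ C\Delta\log^{3/2}\Big(2+\frac{\sqrt n}{\Delta}\Big)+Cm^{3/5}\log n .$$

The first term of (3.1) is due to the lower limit. It grows like $\sqrt{\underline Q}$ until $\underline Q=m$ and is constant afterwards. The second term is due to the upper limit.

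**Theorem 3.2.** *In the model of Section 2, with probability at least $1-n^{-2}$, every integer $m$ with $\log n\le m\le\sqrt n$ satisfies*

$$\frac{c\,m}{\sqrt n}\ \le\ M(m)-\frac Tm\ \le\ M^=(m)-\frac Tm\ \le\ \frac{Cm}{\sqrt n}\log^{3/2}\Big(2+\frac{\sqrt n}{m}\Big)+\frac{C\log n}{m^{2/5}} .$$

The lower bounds are proved in Section 3.2 and the upper bounds in Section 4.1. For $m\ge n^{0.36}$ we have $m^{7/5}\ge n^{0.504}$, so $m^{3/5}\log n=o(m^2/\sqrt n)$. The last term in Theorem 3.2 can then be dropped, and Theorem 3.1 gives the following quadratic law.

**Corollary 3.3.** *Let $n^{0.36}\le m\le\sqrt n$, and consider feasible limits with $\underline Q\ge m$ or $\overline Q\le 2n/m$. On the event of Theorem 3.1, both $B(m,\underline Q,\overline Q)-T$ and the price of balance $B(m,\underline Q,\overline Q)-B(m,1,n)$ lie between*

$$\frac{c\,m^2}{\sqrt n}\qquad\text{and}\qquad\frac{Cm^2}{\sqrt n}\log^{3/2}\Big(2+\frac{\sqrt n}{m}\Big).$$

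Proof: These limits give $m^2/(4\sqrt n)\le\Delta\le 2m^2/\sqrt n$. The triple $(m,1,n)$ has $\Delta=(m^{3/2}+1)/\sqrt n$, so $0\le B(m,1,n)-T=o(m^2/\sqrt n)$. □

### 3.1. Basic estimates

The first lemma is the usual patching argument; compare [11].

**Lemma 3.4.** *Let $\Gamma$ be a connected finite union of segments. Given finitely many polygonal arcs of total length $Z$ with all their ends on $\Gamma$, there is a closed curve of length at most $Z+2\ell(\Gamma)$ that contains $\Gamma$ and the arcs.*

Proof: The arcs and $\Gamma$ form a connected multigraph whose odd vertices lie on $\Gamma$. Duplicating suitable edges of a spanning tree of $\Gamma$ makes it Eulerian. □

**Lemma 3.5.** *Let $A\subseteq\Omega$ be a polygonal region, and let $\Gamma$ be a connected finite union of segments containing its boundary. Then $\mathbb E\,T(X\cap A)\le\mu|A|+2\ell(\Gamma)$.*

Proof: Regard $\Omega$ as a torus. Translate $X$ and a shortest tour of $X\cup\{o\}$ by one independent uniform vector. The translated customers have the same distribution as $X$, and the part of the translated tour in the interior of $A$ has expected length $\mu|A|$. This part is either a closed curve or a collection of arcs ending on $\Gamma$. In the second case apply Lemma 3.4. □

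We use two published facts. First, every finite set in a square of side $w$ has a cyclic order in which the squared distances between consecutive points sum to at most $Cw^2$; see [17]. In particular, $N$ such points have a tour of length at most $Cw\sqrt N$, and $\mu\le C\sqrt n$.

The second is Talagrand's inequality [18]. For an event $E\subseteq\Omega^n$ and $u>0$, let $E_u$ consist of those $\omega$ such that, for every $\alpha\in\mathbb R^n_+$, some $\omega'\in E$ has $\sum_{i:\omega_i\ne\omega_i'}\alpha_i\le u\|\alpha\|_2$. Then $\mathbb P(E)(1-\mathbb P(E_u))\le e^{-u^2/4}$. The next proof follows its standard application to tours [17].

**Lemma 3.6.** *Let $A\subseteq\Omega$ be a region contained in a square of side $w$. Let $f$ be a measurable function of the finite subsets of $A$ that is nondecreasing under inclusion and satisfies*

$$f(\{v\})\le f(\emptyset)+3w,\qquad f(Y\cup\{v\})\le f(Y)+2\operatorname{dist}(v,Y)\quad(Y\neq\emptyset).$$

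*Then $F=f(X\cap A)$ satisfies $\mathbb P(|F-\mathbb EF|\ge uw)\le Ce^{-cu^2}$ for all $u>0$.*

Proof: Given $\omega$, put its points in $A$ in the cyclic order above. Let $\alpha_i$ be the distance from $\omega_i$ to its predecessor, with $\alpha_i=0$ if $\omega_i\notin A$. Then $\|\alpha\|_2\le Cw$. For any $\omega'$, start with the points of $A$ on which $\omega$ and $\omega'$ agree, and insert the other points of $\omega$ in $A$ in cyclic order. This gives

$$F(\omega)\le F(\omega')+3w+2\sum_{i:\omega_i\ne\omega'_i}\alpha_i .$$

Hence $\mathbb P(F\le t)\,\mathbb P(F>t+3w+Cuw)\le e^{-u^2/4}$ for all $t$. This yields the stated tails around a median, and therefore around the mean. □

Taking $f(Y)=T(Y\cup\{o\})$ shows that w.h.p.

$$\mu\le T+C\sqrt{\log n}.\tag{3.2}$$

### 3.2. Lower bounds

We cut the routes near the depot, as Nie and Zhou do for the CVRP [14]. Let $D_r$ be the axis-parallel square with centre $o$ and side $2r$. A route *leaves* $D_r$ if it serves a customer outside $D_r$.

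**Lemma 3.7.** *There are constants $C_0$ and $C_1$ with the following property. If $r^2n\ge C_0\log n$, then w.h.p. $D_r$ contains at most $5r^2n$ customers, and every family of routes serving all customers satisfies*

$$T\le\sum_{P\text{ leaves }D_r}\big(\ell(P)-2r\big)+C_1r^2\sqrt n .\tag{3.3}$$

Proof: The count follows from the Chernoff bound. A route that leaves $D_r$ has length at least $2r$ inside it. Apply Lemma 3.4 to the parts of the routes outside $D_r$, with $\Gamma=\partial D_r$. Then attach a tour through $o$ and the customers in $D_r$. The added length is at most $Cr(1+\sqrt{5r^2n})$. □

*Lower bound in Theorem 3.1.* If $D_r$ contains $N$ customers, the number of routes that leave it is at least

$$\max\Big\{m-\big\lfloor N/\underline Q\big\rfloor,\ \big\lceil (n-N)/\overline Q\big\rceil\Big\}.\tag{3.4}$$

This is the vehicle count behind the lifted capacity inequalities of [2]. Fix $\varepsilon>0$ with $5\varepsilon^2\le1/2$ and $C_1\varepsilon\le1/2$, and consider the two choices

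$$k=m,\quad r=\frac{\varepsilon}{\sqrt n}\min\Big\{m,\sqrt{m\underline Q}\Big\};\qquad\qquad k=\frac n{\overline Q},\quad r=\frac{\varepsilon}{\sqrt n}\min\{k,\sqrt n\}.$$

The two values of $kr/\varepsilon$ are the two terms of $\Delta$. If $r^2n\ge C_0\log n$, then (3.4) is at least $k/2$ and $C_1r^2\sqrt n\le kr/2$. Inequality (3.3) then gives $B(m,\underline Q,\overline Q)-T\ge kr/2$. If $r^2n<C_0\log n$, then $k\le C\log n$ and $kr\le C\log^{3/2}n/\sqrt n$, and we use $B(m,\underline Q,\overline Q)\ge T$. Taking the larger term of $\Delta$ proves the bound. □

*Lower bound in Theorem 3.2.* Take $r=\varepsilon m/\sqrt n$. Lemma 3.7 applies because $m\ge\log n$. Some route leaves $D_r$, so $M(m)\ge2r$. By (3.3), $T\le m(M(m)-2r)+mr$, that is, $M(m)\ge T/m+r$. The middle inequality of the theorem holds by definition. □

### 3.3. Bundles of paths

Consider a rectangle with two opposite sides designated left and right. Their common length is the *width* of the rectangle, and their direction is called vertical. A *$K$-bundle* is a family of $K$ polygonal paths in the rectangle, each running from the left side to the right side. The paths may overlap, cross and turn back. The length of a bundle is the sum of the lengths of its paths. A bundle *covers* $Y$ if every point of $Y$ lies on one of its paths.

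#### 3.3.1. Bundles in a square

**Theorem 3.8.** *Let $Y$ be a finite subset of a square $D$ of side $w$, and suppose that every point of $D$ is within distance $h$ of $Y$. For every $K\ge1$, and for at least one of the two pairs of opposite sides, $Y$ is covered by a $K$-bundle of length at most $T(Y)+36K^2h+4w$.*

The proof is in Appendix A. We try to send $K$ units of flow across the square, using each edge of the tour once for free. If this is expensive, the level sets of an optimal dual solution guide $K$ cheap paths in the other direction.

To join bundles in adjacent squares, we must prescribe their direction and their endpoints. For $a,b\in[0,w]^K$, let $f_{a,b}(Y)$ be the least length of a $K$-bundle in $D$ that covers $Y$ and has left endpoints at heights $a_1,\dots,a_K$ and right endpoints at heights $b_1,\dots,b_K$, in any order.

**Theorem 3.9.** *Suppose that $w\sqrt n\ge2K$. There are $a,b\in[0,w]^K$, depending only on $n$, $w$ and $K$, such that every square $D\subseteq\Omega$ of side $w$ satisfies*

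$$\mathbb E f_{a,b}(X\cap D)=\mathbb E f_{b,a}(X\cap D)\le\mu w^2+CwK^{1/3}+\frac{CK^2}{\sqrt n}\log^{1/2}\frac{w\sqrt n}{K}.$$

Proof: Put $Y=X\cap D$. Up to congruence, its distribution does not depend on $D$, and it is invariant under the symmetries of $D$. A reflection gives the equality.

We first fill the gaps in $Y$. Let $h_0=\sqrt{(2/n)\log(w\sqrt n/K)}$, which is at most $w$. Divide $D$ into equal square cells of side between $h_0$ and $2h_0$. There are at most $w^2n$ cells, and each is empty with probability at most $e^{-nh_0^2}=K^2/(w^2n)$. The expected number of empty cells is thus at most $K^2$.

Add an auxiliary point in each empty cell. Insert these points in a shortest tour of $Y$, following an order of the cells in which consecutive cells share a side. Each insertion costs at most $9h_0$, except that one in the first cell may cost $3w$. Theorem 3.8 applies with $h=3h_0$. It shows that, in one of the two directions, $Y$ is covered by a bundle of length at most $T(Y)+Z$, where $Z\ge0$ and $\mathbb EZ\le C(w+K^2h_0)$.

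By Lemmas 3.5 and 3.6, $T(Y)\le\mu w^2+Cw$ with probability at least $3/4$. By Markov's inequality, $Z\le4\,\mathbb EZ$ with probability at least $3/4$. By symmetry, with probability at least $1/4$ there is a covering bundle in the prescribed direction of length at most

$$t_0=\mu w^2+C(w+K^2h_0).$$

We next round the endpoints. Let $j=\lceil K^{2/3}\rceil$. Sort the endpoints on one side and split them into $j$ consecutive blocks of fixed sizes, each at most $2K/j$. Move all endpoints of a block to the lowest one, and then down to a multiple of $w/j$. This lengthens the bundle by at most $3Kw/j$. The resulting heights are described by a nondecreasing sequence of $j$ integers in $[0,j]$, and there are at most $\binom{2j}{j}\le4^j$ such sequences. After rounding on both sides, some fixed pair $(a,b)$ therefore satisfies

$$\mathbb P\big(f_{a,b}(Y)\le t_0+6Kw/j\big)\ge16^{-j}/4 .$$

The function $f_{a,b}$ satisfies the hypotheses of Lemma 3.6, since a new point can be reached by a doubled segment. The lower tail in that lemma forces $\mathbb Ef_{a,b}(Y)\le t_0+6Kw/j+Cw\sqrt j$, which is the claim. □

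#### 3.3.2. Bundles in a sector

Label each ray from $o$ by the area of $\Omega$ swept out in reaching it from a fixed initial ray. The labels of the customers are independent and uniform in $[0,1]$. For an interval $I\subseteq[0,1]$ and $0<\sigma\le1$, the *sector* $W(I,\sigma)$ is the part of $\Omega$ on the rays with labels in $I$, shrunk towards $o$ by the factor $\sigma$. Its area is $\sigma^2|I|$ and its angle is between $c|I|$ and $C|I|$. Define

$$G(k,\sigma)=\min\Big\{k\sigma,\ \frac{k^2}{\sqrt n}\log^{3/2}\Big(2+\frac{\sigma\sqrt n}{k}\Big)\Big\}.$$

Changing $k$ by a constant factor changes $G$ by at most a constant factor.

**Theorem 3.10.** *Let $I$ have length $\theta$, at most a sufficiently small constant. Let $A$ be either $W(I,\sigma)$ or $W(I,\sigma)\setminus W(J,\sigma')$, where $J\subset I$, $\sigma'<\sigma$, and $I\setminus J$ contains an interval of length $\theta/4$. Then $A$ lies in a rectangle of width at most $C\theta$ with $o$ on its left side. For each $K\ge1$, w.h.p. this rectangle has a $K$-bundle that covers $X\cap A$ and has length at most*

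$$\mu|A|+C\Big(\theta\,G(K/\theta,\sigma)+K^{1/3}+K\theta+\sqrt{\log n}\Big).$$

Proof: The closure of $A$ contains a sector $W(I',\sigma)$ with $|I'|=\theta/4$. Take $o$ as the origin and the bisector of this sector as the $x$-axis. The distance from $o$ to $\partial\Omega$ is a positive Lipschitz function of the direction. Hence there is $r_0\in[c\sigma,C\sigma]$ such that the closure of $A$ contains the triangle

$$\{0\le x\le r_0,\ |y|\le c_1\theta x\}$$

and lies in the rectangle $[0,(1+C\theta)r_0]\times[-C\theta r_0,C\theta r_0]$. Here $c_1>0$ is a constant.

Let $F$ be the least length of a $K$-bundle in this rectangle that covers $X\cap A$. By Lemma 3.6 with $w=1$, w.h.p. $F\le\mathbb EF+C\sqrt{\log n}$. We bound $\mathbb EF$ in two ways, one for each term in $G$.

First, take $K$ straight paths and attach a tour of $X\cap A$ to one of them by a doubled vertical segment. Lemma 3.5 gives $\mathbb EF\le\mu|A|+C(1+K\sigma)$.

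Second, put $p=\lceil1/(c_1\theta)\rceil$, $r_j=2^{-j}r_0$ and $w_j=r_j/p$. For $j\ge1$, let *row* $j$ consist of $p$ adjacent squares of side $w_j$, centred on the axis and spanning $r_j\le x\le r_{j-1}$. These squares lie in the triangle. Keep the rows $j=1,\dots,q$ for which $w_j\sqrt n\ge2K$, where $q=0$ is allowed. Then

$$r_q<4pK/\sqrt n,\qquad q\le C\log\big(2+\sigma\theta\sqrt n/K\big).$$

Along each row, use the pairs $(a,b)$ and $(b,a)$ of Theorem 3.9 alternately. The bundles of consecutive squares then join at no cost. Rows $j+1$ and $j$ are joined by $K$ vertical segments of length at most $w_j$ each. Finally, extend the $K$ paths horizontally to both sides of the rectangle; if $q=0$, take straight paths. The added segments have total length at most $C(K\theta+pK^2/\sqrt n)$.

Attach a tour of the customers of $A$ outside the squares by a doubled vertical segment. Lemma 3.5 applies to this remaining region, with $\Gamma$ made of the sector boundaries, the axis up to $r_0$ and the boundaries of the squares. This set is connected and has length at most $C$. Adding the expectations gives

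$$\mathbb EF\le\mu|A|+C\Big(1+K\theta+\frac{pK^2}{\sqrt n}\Big)+Cp\sum_{j=1}^{q}\Big(w_jK^{1/3}+\frac{K^2}{\sqrt n}\log^{1/2}\frac{w_j\sqrt n}{K}\Big).$$

Since $p\sum_jw_j\le r_0$ and $p\le C/\theta$, the right-hand side is at most

$$\mu|A|+C\Big(K^{1/3}+K\theta+\frac{K^2}{\theta\sqrt n}\log^{3/2}\Big(2+\frac{\sigma\theta\sqrt n}{K}\Big)\Big).$$

The smaller of the two bounds proves the theorem. □

## 4. Route Construction and Numerical Comparison

This section turns bundles into balanced routes, which completes the proofs. It then compares the quadratic law with known optimal values.

### 4.1. Route construction

The paths of a bundle may differ greatly in length and in the number of customers they cover. In a narrow rectangle, both differences can be removed at once at little cost.

**Theorem 4.1.** *Let $Y$ be a set of $N$ customers, and let $1\le k\le N$. Suppose that $Y$ is covered by a $2k$-bundle of length $Z$ in a rectangle of width $w$ with $o$ on its left side. Then $Y$ can be served by $k$ routes, each with load $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$ and with length at most $(1+n^{-2})Z/k+Cw\log n$.*

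The proof is in Appendix B. The bundles used below have total length $O(n)$, so the factor $1+n^{-2}$ adds $O(1/n)$ and is absorbed in the other terms.

*Forming the groups.* Assume $m\ge\log n$ and put $s=\lfloor m^{2/5}\rfloor$. Let $m'$ be an integer with $s\le m'\le m$, to be chosen below. Write $m'=k_1+\dots+k_s$ with integer summands that differ by at most one. Divide $[0,1]$ into consecutive intervals $I_i=[t_{i-1},t_i]$ of lengths $k_i/m'\in[1/(2s),2/s]$.

Sort the customers by label and split them into consecutive groups $Y_1,\dots,Y_s$ of sizes $N_i=\lfloor nt_i\rfloor-\lfloor nt_{i-1}\rfloor$. Then

$$k_i\lfloor n/m'\rfloor\le N_i\le k_i\lceil n/m'\rceil.\tag{4.1}$$

Let $\eta=C\sqrt{(\log n)/n}$, and let $I_i^+$ be the $\eta$-neighbourhood of $I_i$ in $[0,1]$. Let $J_i$ be the middle third of $I_i$. Note that $\eta=o(1/s)$ and $\mu\eta\le C\sqrt{\log n}$. By Hoeffding's inequality, w.h.p.

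$$X\cap W(J_i,1)\ \subseteq\ Y_i\ \subseteq\ W(I_i^+,1)\qquad\text{for all }i.$$

*Upper bound in Theorem 3.2.* Take $m'=m$. Apply Theorem 3.10 to $W(I_i^+,1)$ with $K=2k_i$. Both $K^{1/3}$ and $K\theta$ are of order $m^{1/5}$, so $Y_i$ is covered by a bundle of length at most

$$\mu k_i/m+C\big(G(m,1)/s+m^{1/5}+\sqrt{\log n}\big).$$

Apply Theorem 4.1 to each group. By (4.1), the resulting $m$ routes have equal loads. Since $k_i$ is of order $m/s$ and the width is at most $C/s$, inequality (3.2) shows that each route has length at most

$$\frac Tm+\frac{C\,G(m,1)}{m}+\frac{C\log n}{m^{2/5}}.\tag{4.2}$$

This proves the bound. The construction is valid for all $\log n\le m\le n$. □

*Upper bound in Theorem 3.1.* If $m\le\log^{5/2}n$, cut a shortest tour into pieces of equal load and join them to the depot. This adds at most $3m\le3m^{3/5}\log n$. Assume from now on that $m>\log^{5/2}n$.

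Put $g(k,\sigma)=\min\{k\sigma,k^2/\sqrt n\}$. Considering $k\ge\sigma\sqrt n$ and $k<\sigma\sqrt n$ separately shows that $G\le Cg\log^{3/2}(2+\sqrt n/g)$. The right-hand side increases with $g$, so

$$g(k,\sigma)\le C\Delta\quad\Longrightarrow\quad G(k,\sigma)\le C\Delta\log^{3/2}(2+\sqrt n/\Delta).\tag{4.3}$$

**Case (a):** $m\underline Q>n/128$ or $\lceil n/\overline Q\rceil>m/2$. Here $g(m,1)\le C\Delta$. Use the equal-load solution, sum (4.2) over its routes, and apply (4.3).

**Case (b):** $m\underline Q\le n/128$ and $\lceil n/\overline Q\rceil\le m/2$. We use $m'=\max\{\lceil n/\overline Q\rceil,s\}\le m/2$ long routes and $m-m'$ short routes near the depot. Write $m-m'=k'_1+\dots+k'_s$ with integer summands that differ by at most one. Then $m/(4s)\le k_i'\le2m/s$.

Let $\sigma=\sqrt{24m\underline Q/n}<1$ and $A_i'=W(J_i,\sigma)$. The number $N'_i$ of customers in $A_i'$ has mean between $4m\underline Q/s$ and $16m\underline Q/s$, and this mean is at least $\log^{3/2}n$. By the Chernoff bound, w.h.p.

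$$2m\underline Q/s\le N_i'\le32m\underline Q/s .$$

Assign these customers to $k'_i$ short routes and the rest of $Y_i$ to $k_i$ long routes. The average short load satisfies

$$\underline Q\le N'_i/k_i'\le128\,\underline Q\le n/m\le\overline Q .$$

The average long load is at most $\lceil n/m'\rceil\le\overline Q$ by (4.1). It is at least $\underline Q$ because

$$N_i-N_i'\ \ge\ \frac n{2s}-1-\frac{32m\underline Q}{s}\ \ge\ \frac{m\underline Q}{s}\ \ge\ k_i\underline Q .$$

Apply Theorem 3.10 to $A'_i$ with $K=2k_i'$, and to $W(I_i^+,1)\setminus A'_i$ with $K=2k_i$. Then apply Theorem 4.1 to the assigned customers. Since the limits are integers, the resulting solution is feasible. The regions have total area at most $1+2s\eta$, so by (3.2) the cost is at most

$$T+C\big(G(m',1)+G(m,\sigma)+m^{3/5}\log n\big).$$

We have $g(m,\sigma)\le C\Delta$. If $m'=\lceil n/\overline Q\rceil$, then also $g(m',1)\le C\Delta$. Otherwise $m'=s$ and $G(m',1)\le s$. The result follows from (4.3). □

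The lower bound for the second term of $\Delta$ did not use the number of routes. Taking $m=\lceil n/\overline Q\rceil$ and $\underline Q=1$ in the upper bound therefore also covers the CVRP with a free fleet. In the same random model, and for $\sqrt n\le\overline Q\le n^{0.64}$, its optimum exceeds $T$ by $n^{3/2}/\overline Q^{\,2}$ up to a factor $O(\log^{3/2}n)$.

### 4.2. Numerical comparison

Table 1 lists optimal values from [2, Table 3] for the 100-customer instance `eilA101`. For each $m$ it shows the loosest and the tightest limits tested there, all of which satisfy $\underline Q\ge m$. The shortest tour through the same locations has length 629 [15].

Table 1: Excess of published BVRP optima over the shortest tour

| $m$ | $B$, loosest limits | $(B-629)/m^2$ | $B$, tightest limits | $(B-629)/m^2$ |
|---|---|---|---|---|
| 2 | 640 | 2.75 | 643 | 3.50 |
| 3 | 655 | 2.89 | 665 | 4.00 |
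| 4 | 674 | 2.81 | 682 | 3.31 |
| 5 | 704 | 3.00 | 712 | 3.32 |
| 6 | 739 | 3.06 | 744 | 3.19 |

The excess is close to quadratic in $m$ and depends little on the limits, as (3.1) suggests. This single small instance is only an illustration, since the theorems are asymptotic.

## 5. Conclusions

For uniform customers in a square with an interior depot, this paper determined the cost of load limits up to a polylogarithmic factor and an additive term $O(m^{3/5}\log n)$. For $n^{0.36}\le m\le\sqrt n$, equal loads add $m^2/\sqrt n$ to the tour length, up to that factor. The same solution keeps every route within a correspondingly small amount above $T/m$.

Three questions remain open. We do not know whether the logarithmic factor is necessary. For equal loads and $m$ below about $n^{5/14}$, the additive term dominates and the two bounds do not match. Finally, the upper bounds are existence results, and we do not give an efficient algorithm that attains them.

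## Appendix A. Proof of Theorem 3.8

Proof: Let $D=[0,w]^2$, and let $\tau$ be a shortest tour of $Y$. A *crossing* is a family of $K$ paths joining the same two opposite sides of $D$. The paths consist of edges of $\tau$, none used more than once in the family, and of additional segments called *jumps*, each with an end in $Y$. The *cost* of a crossing is the total length of its jumps. We first show that there is a crossing of cost at most $18K^2h$.

Form an undirected network on $Y\cup\{v_L,v_R\}$. Each edge of $\tau$ has capacity one and cost zero. In addition, join every two points of $Y$ by an uncapacitated edge whose cost is their distance. Join each $v\in Y$ to $v_L$ and to $v_R$ by uncapacitated edges whose costs are its distances to the left and right sides.

An integral minimum-cost flow of value $K$ from $v_L$ to $v_R$ gives a left–right crossing of no greater cost. By linear programming duality, the minimum cost equals

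$$\max_\pi\ \Big\{K\big(\pi(v_R)-\pi(v_L)\big)-\sum_{uv\in\tau}|\pi(u)-\pi(v)|\Big\},\tag{A.1}$$

where $|\pi(u)-\pi(v)|$ may not exceed the cost of $uv$ on any uncapacitated edge.

If (A.1) is at most $4K^2h$, we have the required crossing. Otherwise take an optimal $\pi$ with $\pi(v_L)=0$, and put $\lambda=\pi(v_R)$. Then

$$\lambda>4Kh,\qquad\sum_{uv\in\tau}|\pi(u)-\pi(v)|<K\lambda.\tag{A.2}$$

Set $\pi=0$ on the left side and $\pi=\lambda$ on the right side. The dual constraints imply that $\lambda\le w$ and that $\pi$ is 1-Lipschitz on the union of $Y$ and these sides. Extend it to a 1-Lipschitz function on $D$ by the formula $\pi(v)=\min_u(\pi(u)+\|u-v\|)$, where $u$ ranges over that union.

Let $p=\lfloor\lambda/(4h)\rfloor$, so that $p\ge K$ and $\lambda<8hp$. For $j=1,\dots,p$, put $z_j=(4j-2)h$ and define *band* $j$ as the open interval $(z_j-2h,z_j+2h)$. The bands are disjoint subsets of $(0,\lambda)$. For each edge $uv$ of $\tau$, measure the part of band $j$ lying between $\pi(u)$ and $\pi(v)$, and let $V_j$ be the sum of these lengths. By (A.2), $\sum_jV_j<8Khp$. We can therefore select $K$ bands whose values $V_j$ sum to at most $8K^2h$.

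Fix a selected band $j$. A *run* is a component of the subgraph of $\tau$ induced by the vertices whose potential lies in the band. Call $v\in Y$ *central* if $|\pi(v)-z_j|\le h$, and let $\nu_j$ be the number of runs containing a central point.

Unless such a run is all of $\tau$, we can follow $\tau$ forwards from a central point to the first vertex outside the band. The edges traversed contribute at least $h$ to $V_j$, and different runs use different edges. Hence

$$\nu_j\le1+V_j/h .$$

The compact set $\{\pi=z_j\}$ separates the left side of $D$ from the right side. By the continuous form of the Hex theorem [7], it contains a connected set meeting the bottom and the top. This connected set is covered by the closed discs of radius $h$ around the points of $Y$, and every disc meeting it has a central point as its centre. Thus there is a sequence of central points with consecutive distances at most $2h$ that starts within $h$ of the bottom and ends within $h$ of the top.

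Call two runs adjacent if they contain central points at distance at most $2h$. Take a simple path of adjacent runs from the run of the first point to the run of the last. Follow $\tau$ within each run, jump between consecutive runs, and jump to the bottom and the top at the two ends. The resulting bottom–top path has cost at most $2h\nu_j$.

Different bands use disjoint sets of vertices of $\tau$. The $K$ paths therefore form a crossing, of cost at most $2h(K+8K^2)\le18K^2h$.

It remains to cover all of $Y$. The multigraph consisting of $\tau$ and two copies of every jump is connected and has even degrees. Remove the $K$ paths of the crossing. The odd vertices of the remainder are endpoints of these paths, so they lie on $\partial D$. Pair them consecutively along $\partial D$, using boundary arcs of total length at most $4w$. Every component of the remainder is now Eulerian and, by connectivity, meets one of the paths. Insert it in that path as a closed detour. The result is a $K$-bundle covering $Y$, of length at most $T(Y)+36K^2h+4w$. □

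## Appendix B. Proof of Theorem 4.1

Let the left and right sides of the rectangle have abscissas $0$ and $d$. We temporarily allow each customer to be divided fractionally among the paths through it. The *mass* of a path is the sum of its fractions.

We use the theorem of Hobby and Rice [10]: for any integrable real functions $g_1,\dots,g_q$ on an interval, there is a step function $\chi$ with values $\pm1$ and at most $q$ sign changes such that $\int\chi g_i=0$ for all $i$.

**Lemma B.1.** *Two left–right paths $P$ and $P'$ can be replaced by two left–right paths that together carry the same fractions of customers. Each new path has half of the total mass and length at most $(\ell(P)+\ell(P'))/2+21w$.*

Proof: Parametrize $P$ on $[0,1]$ and $P'$ on $[1,2]$, piecewise linearly and from left to right. Let each path pause at every customer it carries, and spread the corresponding fraction uniformly over the pause. Write $x(t)$ for the abscissa. Apply the Hobby–Rice theorem to five functions: the mass density, the speed, $x'$, $xx'$ and $x^2x'$.

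The sign changes cut the two paths into at most seven arcs, each positive or negative. The arcs of either sign have half of the mass and half of the length. For $0<z<d$, define

$$\phi_\pm(z)=\sum_{\text{arcs of sign }\pm}\Big(\mathbf 1[x(\text{start})<z]-\mathbf 1[x(\text{end})<z]\Big).$$

Then $\phi_++\phi_-=2$. The last three orthogonality conditions say that

$$\int_0^d\big(\phi_+(z)-\phi_-(z)\big)z^i\,dz=0\qquad(i=0,1,2).$$

Thus $\phi_+-1$ is orthogonal to all polynomials of degree at most two.

This function is integer-valued, and its total variation in $(0,d)$ is at most five, because each cut contributes at most one. A change of sign needs variation two, so there are at most two changes of sign. Hence some nonzero polynomial of degree at most two has a nonnegative product with $\phi_+-1$. Orthogonality forces $\phi_+=\phi_-=1$ almost everywhere.

Consider the arcs of one sign. At each abscissa in $(0,d)$, equally many of them start and end. At $0$ the starts exceed the ends by one, and at $d$ the reverse holds. The arcs can therefore be arranged into one chain from $0$ to $d$ and some closed chains, where each arc starts at the abscissa at which the preceding arc ends.

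Join consecutive arcs by vertical segments. The open chain now takes every abscissa, so each closed chain can be attached to it by a doubled vertical segment. The added length is at most $3w$ per arc. □

We now prove the theorem. Put $K=2k$, and assign each customer of $Y$ wholly to one path through it. In one *round*, choose a perfect matching of the $K$ paths and apply Lemma B.1 to each pair. Let $H$ be the matrix that averages matched coordinates. The vector of masses is multiplied by $H$. The new vector of lengths is at most $H$ times the old one, plus $21w$ in each coordinate.

We choose the matchings as in randomized averaging [4]. For a uniform random matching and a vector $v$ with coordinate sum zero,

$$\mathbb E\|Hv\|_2^2=\frac12\Big(1-\frac1{K-1}\Big)\|v\|_2^2\le\frac12\|v\|_2^2 .$$

For a product of $t$ independent such matrices, the squared deviations of the entries from $1/K$ therefore have expected sum at most $2^{-t}K$. Since $K\le2n$, there is a sequence of $t=O(\log n)$ matchings whose product has all entries within $n^{-2}/K$ of $1/K$.

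After these rounds, each path has mass within $n^{-2}N/K$ of $N/K$ and length at most $(1+n^{-2})Z/K+21wt$. Pair the paths, join each pair along the right side, and connect both left ends to $o$. This gives $k$ closed walks through $o$ that satisfy the required length bound.

It remains to round the fractions. Any $j$ of the walks have total mass differing from $jN/k$ by less than one. By integrality, at least $j\lfloor N/k\rfloor$ customers have a positive fraction on these walks, and at most $j\lceil N/k\rceil$ customers have all their fractions on them.

By Hall's theorem, the first property gives a partial assignment with $\lfloor N/k\rfloor$ customers on every walk. The second shows that a complete assignment with at most $\lceil N/k\rceil$ customers per walk exists. Extend the partial assignment to a complete one by augmenting paths, which never decrease the load of a walk. Finally, shortcut each walk to the depot and its assigned customers. □
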